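# Selecting observers for source localization when the noise distribution is unknown

Claude

*Autonomous unpublished manuscript*

***Abstract*—The source of a network diffusion can be located from the delayed infection times of $r$ observer nodes. For exponential delays, Zejnilović, Xavier, Gomes and Sinopoli identified the observers with the best error exponent under vanishing noise, and left open whether their criterion applies to other distributions. We determine how well any single observer set can serve all one-sided densities proportional to $e^{-\lambda\phi}$, with $\phi$ nondecreasing and $\lambda\to\infty$. The estimator knows $\phi$, but the observers are chosen without it. In the worst case over networks and $\phi$, the exponential criterion loses a factor $\Theta(r)$ in the exponent, and the best choice of $r$ observers loses $\Theta(\sqrt r)$. To come within a fixed factor $\alpha>1$ of the best $r$ observers for every $\phi$, $r^{\Theta(\log r)}$ observers are necessary in the worst case and always sufficient. If $\alpha\to\infty$ with $\alpha=r^{o(1)}$, the required number is $\exp\big((1+o(1))\ln^2 r/(2\ln\alpha)\big)$.**

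***Keywords*—source localization, error exponent, subset selection, unknown noise, lower bounds**

## I. Introduction

The origin of an epidemic or a rumor must often be inferred from the times at which a few monitored nodes show symptoms [1], [2]. These observers are chosen before the outbreak, whereas the incubation period is a property of the outbreak. A useful choice should therefore work for many incubation distributions.

For exponential incubation, [1] shows that the error exponent under vanishing noise is the smallest Chernoff distance between two source candidates. It proposes to maximize this distance, and ends by asking whether the criterion is useful for other distributions. Related work shows that the best placement depends on the variance of transmission delays [3], and treats Chernoff-based sensor selection with uncertain Gaussian means [4]. The $k$-metric dimension [5] and weak $k$-metric dimension [6] each concern one fixed way of scoring distance differences. We know of no earlier bounds on the cost of serving all distributions with one observer set.

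We consider noise densities proportional to $e^{-\lambda\phi(t)}$ on $t\ge0$, with $\phi$ nondecreasing. For each $\phi$, we compare a fixed observer set with the best $r$ observers for that $\phi$. In the worst case, the criterion of [1] loses a factor of order $r$. A different choice of $r$ observers always loses at most $\sqrt r$, and this order is optimal.

Our main result concerns the number $U(r,\alpha)$ of observers needed, in the worst network, to reduce the loss to $\alpha$. It is bounded independently of the network size, equals $r^{\Theta(\log r)}$ for fixed $\alpha>1$, and satisfies

$$\ln U(r,\alpha)=(1+o(1))\frac{\ln^2 r}{2\ln\alpha}\qquad\text{if }\alpha\to\infty,\ \alpha=r^{o(1)}.$$

In particular, no selection rule with polynomially many observers guarantees a loss of $r^{o(1)}$. This lower bound uses staircase functions $\phi$ that depend on $r$. If $\phi$ is known to be a power, $O(r\log r)$ observers give a constant loss.

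The closest methods come from simultaneous optimization, where objectives are rounded and one solution is kept for each rounded objective [7]–[9]. For ordered norms, this gives constant-factor *portfolios* of size polynomial in the dimension, and nearly polynomial size can be necessary [8], [9]. Our upper bound borrows the rounding idea and uses the graph to remove the dependence on the network size. The resulting count has the growth of Mahler's partition function [10]. The main work is to construct networks that force this count.

## II. Source localization model

We keep the diffusion model of [1]. The network is a finite connected undirected graph with $N\ge2$ nodes and distance $d$. A uniformly random source $s$ starts the diffusion at time 0. Each node $o$ of an observer set $O$ reports $d(s,o)+n_o$, where the delays $n_o$ are independent with density

$$p_\lambda(t)=e^{-\lambda\phi(t)}/M_\lambda,\qquad t\ge0.$$

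Here $\lambda\ge1$ and $M_\lambda$ is the normalizing constant. The *shape* $\phi$ is any continuous nondecreasing function with $\phi(0)=0$, $\phi(t)>0$ for $t>0$, and $\int_0^\infty e^{-\phi}<\infty$. The shapes $t$ and $t^2$ give exponential and half-normal noise. We write $P_e$ for the error probability of the maximum likelihood estimator, which knows $\phi$.

For a pair of distinct nodes $(u,v)$, the *gap* at a node $o$ is

$$g(o)=d(v,o)-d(u,o).$$

Its positive and negative parts are $g^+(o)$ and $g^-(o)$. A set is *resolving* if every pair has a nonzero gap at one of its nodes [11].

## III. Observer node selection

### A. Error exponent

Define

$$\mathcal C_\phi(O;u,v)=\max\Big\{\sum_{o\in O}\phi(g^+(o)),\ \sum_{o\in O}\phi(g^-(o))\Big\},\qquad C_\phi(O)=\min_{u\ne v}\mathcal C_\phi(O;u,v).$$

For $\phi(t)=t$, this is the criterion of [1]. The next lemma is a routine extension of Theorem 1 there.

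*Lemma 1:* For a fixed network, observer set and shape, $\lim_{\lambda\to\infty}-\lambda^{-1}\ln P_e=C_\phi(O)$.

*Proof:* Let $I_{uv}$ be the integral of the minimum of the observation densities under $u$ and $v$. Restricting attention to two hypotheses, and applying the union bound, gives

$$\frac1N\max_{u\ne v}I_{uv}\le P_e\le\frac1N\sum_{u\ne v}I_{uv}.$$

Write the report of $o$ as $\max\{d(u,o),d(v,o)\}+t_o$. Then $I_{uv}=M_\lambda^{-|O|}\int_{\boldsymbol t\ge0}e^{-\lambda f(\boldsymbol t)}d\boldsymbol t$, where

$$f(\boldsymbol t)=\max\Big\{\sum_o\phi(t_o+g^+(o)),\ \sum_o\phi(t_o+g^-(o))\Big\}.$$

The function $f$ is continuous and minimal at $\boldsymbol 0$, and $e^{-f}$ is integrable. By Laplace's principle, the integral has exponent $f(\boldsymbol 0)=\mathcal C_\phi(O;u,v)$, and $M_\lambda$ has exponent 0. ∎

Let $C_\phi(r)$ be the maximum of $C_\phi(O)$ over $|O|\le r$, and let $O_\phi$ attain it. We call a set $O$ *$(r,\alpha)$-universal* if

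$$C_\phi(O)\ge C_\phi(r)/\alpha\quad\text{for every shape }\phi .$$

The set of all nodes has this property for every $\alpha\ge1$. Let $U(r,\alpha)$ be the supremum, over all networks, of the smallest size of an $(r,\alpha)$-universal set.

If no resolving set has at most $r$ nodes, then $C_\phi(r)=0$ and every set is universal. We exclude this case in the rest of the section. Adjacent nodes have gaps of magnitude at most 1, so

$$\phi(1)\le C_\phi(r)\le r\phi(1).\tag{1}$$

Every resolving set has exponent at least $\phi(1)$ and is therefore $(r,r)$-universal. In particular, this holds for a set selected by the criterion of [1].

For positive integers $\delta$, put

$$\hat\phi(\delta)=\min\{r,\ r\phi(\delta)/C_\phi(r)\}.$$

By (1), $1\le\hat\phi\le r$. For a given pair, a set of nodes is *one-sided* if its gaps are all positive or all negative. Its *$\hat\phi$-weight* is $\sum_o\hat\phi(|g(o)|)$. The definitions give two facts:

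- For every pair, $O_\phi$ has a one-sided subset of $\hat\phi$-weight at least $r$.
- If for every pair $O$ has a one-sided subset of $\hat\phi$-weight at least $r/\alpha$, then $C_\phi(O)\ge C_\phi(r)/\alpha$.

### B. Selection for an unknown shape

We first keep the number of observers at $r$.

*Theorem 1:* Every network has an $(r,\sqrt r)$-universal set of at most $r$ nodes.

*Proof:* Let $\theta(\phi)$ be the least $\delta\in\{1,\dots,N-1\}$ with $\hat\phi(\delta)\ge\sqrt r$, or $N$ if there is none. Choose $\phi$ with the largest $\theta(\phi)$, and let $\psi$ be any shape.

For $\delta<\theta(\phi)$, we have $\hat\psi(\delta)\ge1\ge\hat\phi(\delta)/\sqrt r$. For $\theta(\phi)\le\delta<N$, we have $\hat\psi(\delta)\ge\sqrt r\ge\hat\phi(\delta)/\sqrt r$. All gaps have magnitude less than $N$, so the two facts show that $O_\phi$ is $(r,\sqrt r)$-universal. ∎

A smaller loss requires a finer classification of shapes. Large gaps need not be classified, since a large gap at one node forces large gaps at the nodes around it.

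*Theorem 2:* For $r\ge1$ and $\alpha>1$,

$$\ln U(r,\alpha)\le\frac{\ln^2r}{2\ln\alpha}+3\ln r+(1+\log_\alpha r)\ln3 .$$

*Proof:* If $N\le r$, select all nodes. Otherwise, for each node $o$, let $\mathcal N(o)=\{o_0,\dots,o_{r-1}\}$ consist of the first $r$ nodes of a breadth-first search from $o$. Then $d(o,o_i)\le i$, and hence $|g(o_i)-g(o)|\le2i$ for every pair.

For a shape $\phi$, let $\tau$ be the least positive integer such that

$$\sum_{0\le i<\tau/2}\hat\phi(\tau-2i)\ge r.\tag{2}$$

Since $\hat\phi\ge1$, we have $\tau\le2r-1$. The corresponding sums for $\tau-1$ and $\tau-2$ are less than $r$, so

$$\sum_{1\le\delta<\tau}\hat\phi(\delta)<2r.\tag{3}$$

For $0\le i\le\log_\alpha r$, let $k_i$ count the integers $1\le\delta<\tau$ with $\lfloor\log_\alpha\hat\phi(\delta)\rfloor=i$. Call $(k_i)$ the *signature* of $\phi$. It determines $\tau$ and, by monotonicity, the value $\lfloor\log_\alpha\hat\phi(\delta)\rfloor$ for every $\delta<\tau$. By (3), $k_i\le2r/\alpha^i$.

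Choose one representative shape for each signature that occurs. Let $O$ be the union of $\mathcal N(o)$ over all representatives $\phi$ and all $o\in O_\phi$. Then

$$|O|\le r^2\prod_{0\le i\le\log_\alpha r}\frac{3r}{\alpha^i}.$$

This gives the stated size, because $\sum_i(\ln r-i\ln\alpha)\le\ln r+\ln^2r/(2\ln\alpha)$.

To verify universality, take a shape $\psi$, its representative $\phi$, and a pair. Consider a one-sided subset of $O_\phi$ of $\hat\phi$-weight at least $r$. If all its gaps have magnitude less than $\tau$, its $\hat\psi$-weight is at least $r/\alpha$. Otherwise it contains a node $o$ with $|g(o)|\ge\tau$. The nodes $o_i$ with $i<\tau/2$ then have gaps of one sign and of magnitudes at least $\tau-2i$. By (2) for $\psi$, their $\hat\psi$-weight is at least $r$. ∎

*Remark:* If only the shapes $t^p$ must be served, $r(1+\log_\alpha r)$ observers suffice, by the usual argument for one-parameter families [7], [9]. Indeed, $C_{t^p}(r)$ lies in $[1,r]$ and is continuous and nondecreasing in $p\ge0$, where $p=0$ counts nonzero gaps. For each integer $i\geq 0$ such that it reaches $\alpha^i$, take an optimal set at the least such $p$. That set has exponent at least $\alpha^i$ for all larger $p$. The union of these sets therefore loses at most $\alpha$.

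## IV. Lower bounds

### A. Layered networks

Both lower bounds use networks in which most pairs are easily separated. A *layered network* consists of a core and some tails. Each core node $x$ has an integer height $h(x)\ge0$. The nodes of height 0 form the *base*, which contains a *hub* $c$. We require the following.

- Every core edge either lies inside the base or joins consecutive heights.
- Every node of positive height has a neighbor one level below it.
- Every node of height 1 is adjacent to $c$, and every base node is within distance 2 of $c$.

A *tail* is a pendant path attached to a base node, called its *anchor*. Given integers $T\ge T'\ge1$, an anchor is *long* if its tail has $T$ nodes and *short* if it has $T'$. The hub and at least one other anchor are long.

For $h(x)>0$, let $S(x)$ be the set of base nodes reachable from $x$ by a path that descends at every step. A pair is *safe* if the tails contain a one-sided set of $T$ nodes, or a one-sided set of $T'$ nodes whose gaps all have magnitude at least 2.

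*Lemma 2:* If $h(x)>0$ and $b$ is a base node, then

$$d(x,b)=h(x)+\min\{2,d(S(x),b)\}.\tag{4}$$

Moreover, the following pairs are safe:

(i) two core nodes whose distances to a long anchor differ, or whose distances to some anchor differ by at least 2;

(ii) every pair containing a tail node.

*Proof:* Descending to $c$ or to a node of $S(x)$ gives the upper bound in (4). Conversely, a path from $x$ either descends directly to $S(x)$ or takes at least $h(x)+2$ steps to reach the base.

For two core nodes, the gap is constant on an anchor and its tail. This proves (i).

For (ii), let $x$ lie at depth $t\ge1$ on the tail of $b$, and let $y$ be the other node. If both lie on this tail, take $x$ to be the deeper one. If $d(y,b)<t$, every node of another long tail is closer to $y$ than to $x$. Otherwise $y$ is outside the tail and $d(y,b)\ge t$. The node at depth $t'\ge1$ on the tail is then closer to $x$ by at least $t'+t-|t'-t|\ge2$. ∎

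By (i), a pair of core nodes is safe in each of these cases:

- one node is the hub;
- the nodes have different positive heights;
- one node is an anchor and the other is not adjacent to it.

A *column* is a path with one node at each of the heights $1,2,\dots$, up to a specified top. Its bottom node is always adjacent to $c$. We say that it *stands on* the other base nodes adjacent to its bottom node.

Columns are labeled with the standard binary encoding used for resolving sets. Both networks have a set $Z=\{z_{l,\epsilon}:1\le l\le n,\ \epsilon\in\{0,1\}\}$ of short anchors. For $j\in\{0,1\}^n$, we write $Z(j)=\{z_{l,j_l}:1\le l\le n\}$.

### B. A fixed number of observers

Theorem 1 has the correct order, while the exponential criterion can do as badly as any resolving set, up to a constant factor.

*Theorem 3:* For all sufficiently large $r$:

(a) There is a network in which no set of at most $r$ nodes is $(r,\sqrt r/4)$-universal.

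(b) There is a network in which no set of at most $r$ nodes that maximizes the criterion of [1] is $(r,r/30)$-universal.

Both statements use only the shapes $\phi(t)=t$ and $\psi(t)=t^p$, where $p=\log_2\lfloor r/7\rfloor$.

*Proof:* Put $T=\lfloor r/7\rfloor$, $R=\lfloor r/2\rfloor+1$ and $n=\lceil\log_22R\rceil$. Let $T'=\beta$, where $3\le\beta\le\sqrt r$ is chosen below. Take $2R$ distinct words in $\{0,1\}^n$, and call $R$ of them type 1 and the rest type 2. Include the all-zero and all-one words in type 1.

The base consists of long anchors $c,w,w'$, short anchors $Z\cup\{e\}$, and a node $a$ without a tail. Its only edge is $ce$. For each word $j$, add the following nodes, which form the *territory* of $j$:

- A column of height $\beta$ with top $v_j$. It stands on $w,w'$ and $Z(j)$, and also on $a$ for type 1 or on $e$ for type 2.
- Two columns of height $\beta-1$, standing on $\{w\}\cup Z(j)$ and $\{w'\}\cup Z(j)$, respectively.
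- A node $u_j$ of height $\beta$, adjacent to the tops of the last two columns.

We check that every pair other than the pairs $(u_j,v_j)$ is safe. By (4), nodes of equal positive height in different territories have a gap of magnitude 2 at a node of $Z$. Within a territory, they have a nonzero gap at $w$ or $w'$.

The hub separates $w,w'$ and the nodes of $Z$ from their core neighbors, which have height 1. The anchor $w$ separates $e$ from its neighbors of height 1. Finally, $a$ is adjacent to no anchor, and the hub separates it from all nodes of positive height except those of height 2. Such a node has distance 4 from some $z\in Z$, whereas $d(a,z)=2$. Lemma 2 covers all other pairs.

Now consider $(u_j,v_j)$. A node $x$ of positive height outside the territory has distance $\beta+h(x)$ from both. By (4), the only nonzero gaps outside the territory are:

- a gap of magnitude 2 at $a$, for type 1;
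- gaps of magnitude 1 and one sign at $e$ and its tail, for type 2.

The gap at $u_j$ is $2\beta$.

Let $O_0$ consist of $a$ and all tail nodes. Adding the nodes $u_j$ of type 1 gives a set with $C_\phi\ge\beta$. Adding those of type 2 instead gives $C_\psi\ge T$, since $\psi(2)=T$. Each set has $R+3T+(2n+1)\beta+1\le r$ nodes for large $r$. Thus $C_\phi(r)\ge\beta$ and $C_\psi(r)\ge T$.

A set $O$ of at most $r$ nodes misses one of the $2R$ territories. Hence

$$C_\phi(O)\le2\quad\text{or}\quad C_\psi(O)\le\beta+1.$$

With $\beta=\lfloor\sqrt{2T}\rfloor$, the loss is at least $(1-o(1))\sqrt{r/14}$, which proves (a). With $\beta=3$, a set that is optimal for $\phi$ must satisfy the second alternative. It loses at least $T/4$ under $\psi$, which proves (b). ∎

### C. Additional observers

We now construct many shapes, each of which needs an observer that does not help the others. The steps of each shape are placed according to a codeword. Fix integers $B,L\ge2$, and put $s_i=B^{L-i}$ for $1\le i\le L$. A *$k$-code* is a subset of $\prod_i\{1,\dots,s_i\}$ in which each word exceeds each other word in at least $k$ coordinates.

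*Lemma 3:* For every integer $2\le\ell\le B$, there is a $\lceil L/\ell^2\rceil$-code $\mathcal F$ with

$$\ln|\mathcal F|\ge\Big(\frac12-\frac2\ell\Big)L^2\ln B-O(L\ln B),$$

where the implied constant is absolute.

*Proof:* Put $k=\lceil L/\ell^2\rceil$. Divide the coordinates into $\lceil L/\ell\rceil$ blocks of size at most $\ell$. There are $B^{L(L-1)/2}$ words, and each block sum takes at most $\ell B^L$ values. Keep a largest family of words that agree in every block sum.

Following Gilbert's greedy argument [12], repeatedly choose a word of this family and delete all words within Hamming distance $(k-1)\ell\le L/\ell$ of it. Each step deletes at most $2^LB^{L^2/\ell}$ words. The number of chosen words is therefore at least

$$\frac{B^{L(L-1)/2}}{(\ell B^L)^{L/\ell+1}\,2^LB^{L^2/\ell}},$$

which gives the stated bound. Two chosen words differ in at least $k$ blocks. Their block sums agree, so each exceeds the other somewhere in every such block. ∎

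The network below has one node $u$ and one rival $v_j$ for each codeword. The pair $(u,v_j)$ is separated mainly by a private column and by $L$ shared paths, called antennas. The gaps on the antennas lie just before the steps of the $j$th shape, but beyond $k$ steps of every other shape. Large gaps propagate to neighboring nodes, so the antennas must be connected to the many rivals through subdivided trees.

*Theorem 4:* Suppose there is a $k$-code with $2^n$ words, where $k,n\ge1$. If

$$r\ge1750L^7B^{L+4}\quad\text{and}\quad1\le\alpha<\frac{kB}{3L},$$

then there is a network with $N\le2^nr^{O(1)}$ nodes in which every $(r,\alpha)$-universal set has at least $2^n$ nodes.

*Proof:* Write the codewords as $\eta(j)=(\eta_1(j),\dots,\eta_L(j))$ for $j\in\{0,1\}^n$. Note that $k\le L$ and $n\le L^2B$. Set

$$q_i=2ns_i,\qquad H=2q_1,\qquad K=5nB,\qquad m=70nL,$$

$$m_i=mB^{L-i+1},\qquad E=mKB^L,\qquad T=kBE,\qquad T'=T/K.$$

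*1) The network.* The base consists of long anchors $c,w,a_1,\dots,a_L,b_1,\dots,b_L$, the short anchors $Z$, and a node $e$ without a tail. The only base edges join $e$ to every node of $Z$. Above the base we place the following.

- Columns $V$ and $V'$ of height $H-1$, standing on $w$ and $e$, respectively. A node $u$ of height $H$ is adjacent to both tops.
- For each $j$, a column $W_j$ of height $H+T$, standing on $\{w\}\cup Z(j)$. Its node of height $H$ is $v_j$.
- For each $i$, a column $X_i$ of height $H$, standing on $a_i$.
- For each $i$, a tree $Y_i$, defined next.

To form $Y_i$, take for each $j$ a column of height $H+m_i$ standing on $\{b_i\}\cup Z(j)$. Call it *branch $j$*. Identify the nodes of height $h$ on branches $j$ and $j'$ whenever $j$ and $j'$ agree in their first $\max\{0,n-\lfloor(h-1)/(2s_i)\rfloor\}$ bits.

Thus the branches merge in pairs at heights $2s_i+1,4s_i+1,\dots,q_i+1$, and form a single trunk above height $q_i$. The $m_i$ trunk nodes above height $H$ form the *antenna* $A_i$.

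A *bridge at level $h$* is a new node of height $h+1$ adjacent to two nodes of height $h$. For each $i$, add:

- a bridge between $V$ and $X_i$ at level $H-q_i$;
- a bridge between $X_i$ and $Y_i$ at level $H$;
- for each $j$, a *low bridge* between $W_j$ and branch $j$ of $Y_i$ at level $\eta_i(j)$.

This is a layered network.

*2) All pairs except the pairs $(u,v_j)$ are safe.* A descending path cannot enter a bridge. The sets $S(x)$ are therefore as follows.

| Node $x$ | $S(x)\setminus\{c\}$ |
|---|---|
| on $V$ | $\{w\}$ |
| on $V'$ | $\{e\}$ |
| $u$ | $\{w,e\}$ |
| on $W_j$ | $\{w\}\cup Z(j)$ |
| on $X_i$ | $\{a_i\}$ |
| on $Y_i$ | $\{b_i\}\cup\bigcup Z(j)$, over the branches $j$ through $x$ |
| bridge from $V$ to $X_i$ | $\{w,a_i\}$ |
| bridge from $X_i$ to $Y_i$ | $\{a_i,b_i\}\cup Z$ |
| bridge from $W_j$ to $Y_i$ | $\{w,b_i\}\cup Z(j)$ |

By (4), two nodes of equal positive height are safe if their sets contain different long anchors. Apart from $(u,v_j)$, the remaining pairs of equal height consist of two nodes on $V\cup\bigcup_jW_j$, two nodes of one $Y_i$, or two low bridges of one $Y_i$. In each case, neither set contains $e$, and the sets differ on $Z$. Some short anchor thus has a gap of magnitude 2.

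Every base node other than $c$ has distance 2 from $c$. The hub therefore separates it from all nodes of positive height other than 2. Also $d(e,w)=3$, whereas nodes of $Z$ and nodes of height 2 have distance 2 or 4 from $w$. Lemma 2 covers all other pairs.

*3) The gaps of $(u,v_j)$.* By (4), the gap is zero on the long anchors and their tails. It has magnitude 1 on $e$, on $Z$, and on the short tails.

Let $h(x)>0$ and $s\in\{u,v_j\}$. A path from $s$ to $x$ that meets the base has length at least $H+h(x)$, and a path through $c$ attains this. A path that avoids the base and has $\kappa$ downward steps has length $h(x)-H+2\kappa$. Hence

$$d(s,x)=h(x)-H+2\kappa_s(x),$$

where $\kappa_s(x)$ is the smaller of $H$ and the least number of downward steps on a path from $s$ to $x$ avoiding the base. Since $H-h(x)\le\kappa_s(x)\le H$,

$$g(x)=2\big(\kappa_{v_j}(x)-\kappa_u(x)\big),\qquad|g(x)|\le2h(x).\tag{5}$$

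Call a simple path *cheap* if it avoids the base and has fewer than $H$ downward steps. By (5), $g(x)=0$ unless a cheap path leads to $x$ from $u$ or $v_j$. Crossing a bridge costs one downward step.

Consider a cheap path from $u$. It first enters a tree $Y_i$ through $V$ and $X_i$, at height $H$, after $q_i+2$ downward steps. It cannot then descend to height $q_i$, so it stays on the trunk. Thus $\kappa_u=q_i+2$ on $A_i$.

Consider a cheap path from $v_j$. If it crosses a low bridge into $Y_i$, it has used $H-\eta_i(j)+1$ downward steps, and fewer than $s_i$ remain. It can follow branch $j$, descend fewer than $s_i$ steps into a side branch at one of the $n$ merges, or cross to $X_i$. It cannot reach another low bridge, as this requires a descent of at least $s_i+1$. It cannot reach the bridge from $X_i$ to $V$, which requires a descent of $q_i$. Thus $\kappa_{v_j}=H-\eta_i(j)+1$ on $A_i$.

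The gap on the whole antenna $A_i$ is consequently

$$\delta_i(j)=2\big(H-q_i-\eta_i(j)-1\big)\ge2.\tag{6}$$

The $T$ nodes above $v_j$ on $W_j$ have gap $-2H$.

Let $D_j$ be the set of nodes of positive height and nonzero gap that lie outside $W_j$ and the antennas. Their heights are at most $H+1$. At any one height, $D_j$ contains at most two nodes of $V\cup V'\cup\{u\}$. For each $i$, it also contains at most one node of $X_i$, one node of branch $j$, one node of a side branch, and three bridges. Here we use that the reachable portions of the side branches occupy disjoint ranges of heights. Hence $D_j$ has at most $6L+2\le7L$ nodes of each height.

*4) The shapes.* Put $\phi_j(0)=0$, $\phi_j(1)=1$, and

$$\phi_j(\delta)=KB^{\,|\{i\,:\,\delta_i(j)<\delta\}|}\qquad\text{for integers }2\le\delta\le2H+2.$$

Interpolate linearly, and continue with slope 1 beyond $2H+2$. This defines a shape.

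Since $q_i\ge q_{i+1}+s_{i+1}$, (6) gives $\delta_i(j)<\delta_{i+1}(j')$ for all $j,j'$. Therefore

$$m_i\,\phi_j(\delta_i(j'))=\begin{cases}BE,&\eta_i(j)>\eta_i(j'),\\E,&\text{otherwise.}\end{cases}\tag{7}$$

*5) Under $\phi_j$, some $r$ observers achieve exponent $T$.* Select all tail nodes, all antennas, and the $T$ nodes above $v_j$ on $W_j$. A safe pair has $\mathcal C_{\phi_j}\ge\min\{T,KT'\}=T$. The pair $(u,v_j)$ receives at least $T$ from the nodes on $W_j$. For $j'\ne j$, the code property and (7) show that $(u,v_{j'})$ receives at least $kBE=T$ from the antennas.

The number of selected nodes is

$$(2L+3)T+2nT'+\sum_im_i\le(2L+5)T\le5LT.$$

Since $T=350kn^2LB^{L+2}$, this is at most $1750L^7B^{L+4}\le r$. Hence $C_{\phi_j}(r)\ge T$.

*6) Under $\phi_j$, a set that misses $W_j$ has exponent at most $3LE$.* We bound the sum of $\phi_j(|g(x)|)$ for the pair $(u,v_j)$ over all $x\notin W_j$.

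The antennas contribute $LE$, by (7). The base and the tails contribute

$$2n(T'+1)+1\le5nT'=kE\le LE.$$

It remains to consider $D_j$. By (6), at most $q_i+s_i+2\le5ns_i$ of the heights $1\le h\le H+1$ satisfy $2h>\delta_i(j)$. Thus

$$\sum_{h=1}^{H+1}\phi_j(2h)\le K(H+1)+K\sum_{i=1}^L5ns_iB^i\le10nLKB^L.$$

By (5) and the count in part 3, $D_j$ contributes at most $70nL^2KB^L=LE$. The three contributions sum to at most $3LE$.

Finally, $T/\alpha>3LE$. By parts 5 and 6, an $(r,\alpha)$-universal set must meet each of the $2^n$ disjoint columns $W_j$. The parameters $L,n,H,T,m_i$ are all at most $r$, so $N\le2^nr^{O(1)}$. ∎

Combining the construction with Theorem 2 gives the main result.

*Theorem 5:* Let $r\to\infty$.

(a) For every fixed $\alpha>1$, $U(r,\alpha)=r^{\Theta(\log r)}$, with constants depending on $\alpha$.

(b) If $\alpha\to\infty$ and $\alpha=r^{o(1)}$, then

$$\ln U(r,\alpha)=(1+o(1))\frac{\ln^2r}{2\ln\alpha}.$$

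In both cases, the lower bound holds on networks in which $r=N^{o(1)}$ and every $(r,\alpha)$-universal set has $N^{1-o(1)}$ nodes.

*Proof:* The upper bounds follow from Theorem 2. For the lower bounds, put

$$\ell=\lceil\ln\alpha\rceil+8,\qquad B=\lfloor3\alpha\ell^2\rfloor+1,$$

and let $L$ be the largest integer with $1750L^7B^{L+4}\le r$. In both cases $\ln B=o(\ln r)$. Hence $L\to\infty$ and $L\ln B=(1-o(1))\ln r$.

Take the code of Lemma 3 with $k=\lceil L/\ell^2\rceil$, and discard at most half of its words so that its size is a power of two, $2^n$. Since $kB/(3L)\ge B/(3\ell^2)>\alpha$, Theorem 4 gives

$$\ln U(r,\alpha)\ge n\ln2\ge\Big(1-\frac4\ell-o(1)\Big)\frac{\ln^2r}{2\ln B}.$$

For fixed $\alpha$, both $\ell\ge8$ and $B$ are constant, which proves (a). If $\alpha\to\infty$, then $\ell\to\infty$ and $\ln B=(1+o(1))\ln\alpha$, which proves (b). In both cases $2^n=r^{\omega(1)}$ and $2^n\le N\le2^nr^{O(1)}$, which gives the last assertion. ∎

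## V. Conclusion

For one-sided noise with a nondecreasing shape, we have determined the worst-case cost of choosing observers without knowing the shape. With the same number of observers, the loss of the exponential criterion can be reduced from order $r$ to order $\sqrt r$, and no further. A constant loss requires quasi-polynomially many observers, and that many suffice in every network. We have found the leading constant in $\ln U(r,\alpha)$ when $\alpha\to\infty$ and $\alpha=r^{o(1)}$. Its value for fixed $\alpha$ remains open, as does the required number of observers when the noise is known to be log-concave.
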